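# A Scan Procedure for Multiple Testing without P-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scan procedure of Chen, Ying, and Arias-Castro (2018) can improve on the Benjamini–Hochberg method in power-law location models, but it requires P-values that are accurate far out in a heavy tail. We ask whether it needs P-values at all. We propose a scan of the raw statistics that controls the false discovery proportion in finite samples whenever the joint density of the null statistics is nonincreasing in each positive coordinate. The null statistics may be dependent, with unknown and unequal distributions. The proof shows that a uniform sample is least favorable for the ratios of spacings. In sparse unimodal location models with $k\gg\log n$ false nulls, the procedure is consistent whenever an oracle is. If the tail is long, it attains the oracle's false non-discovery rate at every effect size. For any other tail, no distribution-free procedure does so. In particular, in power-law models it succeeds where every threshold procedure fails, even one given the true P-values.

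## 1 Introduction

Most methods for testing many hypotheses reject the P-values below a data-dependent threshold. The prototype is the method of Benjamini and Hochberg (1995), called BH below, which controls the false discovery rate (FDR). When the likelihood ratio is not monotone, other rejection regions can do better (Chi, 2007). Chen, Ying, and Arias-Castro (2018) proposed to scan all intervals of P-values and to reject the longest one with an acceptable estimated FDR; see also Zhao (2022). Their main example is a location model with power-law tails.

In that example the gain comes from a short interval deep in the tail. Computing P-values there requires the null density at the place where it is least likely to be known. However, what the scan finds is a bump, and a bump is visible in the raw statistics. In the present paper we ask how much is lost if we only know that the null density decreases. We find that, in sparse location models, nothing is lost asymptotically if and only if the tail is long. The same property makes threshold procedures fail.

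Unknown null distributions have mostly been handled through a parametric family (Efron, 2004; Roquain and Verzelen, 2022) or through symmetry (Barber and Candès, 2015; Arias-Castro and Chen, 2017). The closest work to ours is that of Barber and Samworth (2025, Section 3.2). They consider independent statistics whose null densities are nonincreasing, and construct approximate compound P-values, with which BH controls the FDR up to a constant factor. The resulting method is a threshold procedure. We allow dependence, leave the class of threshold procedures, and determine when oracle power can be attained.

Two other works are related. Dümbgen and Walther (2008) use spacings to locate the increases of a density from an iid sample. Arias-Castro and Jiang (2021) identify and estimate the largest monotone component of a density, which we use in our lower bounds. Neither selects individual hypotheses.

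### 1.1 Framework

We test $n$ hypotheses based on real statistics $X_1,\dots,X_n$. Let $\mathcal I_0$ index the true nulls, and let $n_1=n-\#\mathcal I_0$. Our only assumption for error control is the following.

> **(M)** The vector $(X_i:i\in\mathcal I_0)$ has a density which, as a function of any one coordinate with the others fixed, is nonincreasing on $(0,\infty)$.

This holds for independent statistics with unimodal densities whose modes are at most $0$, and it is preserved under mixing. It therefore covers $X_i=\theta_i+\sigma_iZ_i$, where the $Z_i$ are independent with densities unimodal about $0$, and the $\theta_i\le0<\sigma_i$ are independent of the $Z_i$ but otherwise arbitrary. It also covers every density that is a nonincreasing function of the Euclidean norm. The non-null statistics are unrestricted and may depend on the null ones.

For a procedure making $R$ rejections, of which $V$ are false and $S$ are true, the false discovery and false non-discovery proportions are
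$$\mathrm{FDP}=\frac V{R\vee1},\qquad \mathrm{FNP}=1-\frac S{n_1\vee1}.$$
Their expectations are the FDR and the false non-discovery rate (FNR). For an interval $I$ of length $|I|$, we write $R(I)$, $V(I)$ and $S(I)$ for the numbers of all, null and non-null statistics in $I$.

### 1.2 Threshold procedures

A threshold procedure rejects $\{i:X_i\ge\tau\}$ for a data-dependent $\tau$. Examples are BH applied to one-sided P-values and the methods of Barber and Candès and of Barber and Samworth. Such a procedure has to reject every null statistic larger than the signals it finds. Under a heavy tail these may far outnumber the signals.

### 1.3 Scan procedures

With P-values, $V(I)$ is estimated by $n$ times the null probability of $I$. We use instead a control interval $J$ to the left of $I$. The null statistics are at least as dense in $J$ as in $I$, so $R(J)|I|/|J|$ tends to overestimate $V(I)$. This is a local version of the estimate of the null proportion in Storey (2002).

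Call $(I,J)$ *admissible* if $I=[s,t]$ and $J=(u,v)$ with $0\le u<v\le s\le t$, and $R(I)\ge1$. Given $\eta\in(0,1)$, define
$$c(r)=\sqrt{\log\big(2r^2(r+1)/\eta\big)},$$
and, with $c=c\big(\#\{i:X_i>u\}\big)$,
$$\hat V(I,J)=1+\Big(c+\big(c+\sqrt{R(J)+1}\,\big)\sqrt{|I|/|J|}\Big)^2 .$$
Our scan procedure at level $\alpha\in(0,1)$ rejects the statistics in $\hat I$, where
$$(\hat I,\hat J)=\arg\max\big\{R(I)-\hat V(I,J):\ (I,J)\text{ admissible},\ \hat V(I,J)\le\alpha R(I)\big\}.\tag{1}$$
Ties are broken by any fixed rule. If no pair qualifies, nothing is rejected.

*Remark 1.* Shrinking $I$ and enlarging $J$ without changing the counts cannot increase $\hat V$. Hence only endpoints in $\{0,X_1,\dots,X_n\}$ need to be examined, and the maximum is attained. The procedure is scale invariant and involves no bandwidth.

### 1.4 Contribution and contents

In Section 2 we prove a comparison theorem for spacings and deduce finite-sample error control under (M). In Section 3 we study power. The main result there, Theorem 5, characterizes the location models in which P-values can be dispensed with. Section 4 quantifies the loss in the normal and Student models. Section 5 is a short discussion, and the proofs are in Section 6.

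## 2 False discovery rate

Let $Y_1>\dots>Y_m$ be the positive null statistics. Put $Y_{m+1}=0$ and $D_j=Y_j-Y_{j+1}$. Let $E_1,E_2,\dots$ be iid standard exponential variables. Our first result says that the uniform distribution is least favorable, jointly for all ratios of consecutive spacings.

**Theorem 1.** *Assume (M), and condition on $m\ge2$. For every bounded Borel function $G$ that is nondecreasing in each argument,*
$$\mathbb E\,G\Big(\frac{D_1}{D_2},\dots,\frac{D_{m-1}}{D_m}\Big)\ \ge\ \mathbb E\,G\Big(\frac{E_1}{E_2},\dots,\frac{E_{m-1}}{E_m}\Big).$$
*Equality holds when the null statistics are iid uniform on an interval $(0,\theta)$.*

*Remark 2.* For an iid sample, this follows by applying the concave distribution function to the data, as in Proposition 2.1 of Dümbgen and Walther (2008). No such transformation is available under (M), and we rely on a correlation inequality for the Dirichlet distribution (Lemma 1). The statistics of Dümbgen and Walther are monotone in the ratios above, so their test for an increase keeps its level for every positive sample satisfying (M). For other orderings of spacings from heterogeneous samples, see Kochar and Kirmani (1995).

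Theorem 1 yields a confidence envelope in the sense of Genovese and Wasserman (2004).

**Theorem 2.** *Assume (M). With probability at least $1-\eta$, we have $V(I)\le\hat V(I,J)$ for all admissible pairs. Consequently, for every $n$, the scan procedure satisfies*
$$\mathbb P(\mathrm{FDP}>\alpha)\le\eta\qquad\text{and}\qquad \mathrm{FDR}\le\alpha+\eta .$$

*Remark 3.* Running the procedure at level $\alpha-\eta$ gives $\mathrm{FDR}\le\alpha$. Since $\eta\to0$ below, this affects none of the asymptotic results.

## 3 False non-discovery rate

We study power in two-group models. Each hypothesis is independently false with probability $\varepsilon\in[0,1)$, and the statistics are iid with density
$$f=(1-\varepsilon)\psi+\varepsilon g,$$
where $\psi$ and $g$ are the null and alternative densities. We speak of a *monotone mixture* when $\psi$ is nonincreasing on $(0,\infty)$. In that case (M) holds given $\mathcal I_0$. The model may depend on $n$, limits are as $n\to\infty$, and $k=n\varepsilon$.

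A sequence of procedures *has level $\alpha$* along a sequence of models if $\mathrm{FDP}\le\alpha+o_P(1)$. It is *distribution-free at level $\alpha$* if this holds along every sequence of monotone mixtures. By Theorem 2, the scan procedure is distribution-free when $\eta\to0$. We constrain the FDP because a constraint on its mean would allow rejecting everything with probability $\alpha$; see Nie and Wu (2023) on the effect of such randomization.

For $f$ continuous and positive on $(0,\infty)$, define the valley-to-peak ratio
$$\alpha_*(f)=\inf_{0<y\le x}\frac{f(y)}{f(x)}.$$
It plays the role that the critical level of Chi (2007) plays for BH.

**Theorem 3.** *Consider monotone mixtures with $f$ continuous and positive on $(0,\infty)$.*

*(a) If $\liminf\alpha_*(f)>\alpha$, then any procedure that is distribution-free at level $\alpha$ makes no rejection with probability tending to one.*

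*(b) If the mixture is fixed and $\alpha_*(f)<\alpha$, then the scan procedure with $\eta=1/n$ has $\limsup\mathrm{FNR}<1$.*

We now turn to sparse location models, where
$$f(x)=(1-\varepsilon)\psi(x)+\varepsilon\psi(x-\mu),\qquad\mu>0.\tag{2}$$
Here $\psi$ is fixed, continuous, strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. It need not be symmetric. Let $\Psi$ be its distribution function and $\bar\Psi=1-\Psi$. We assume that
$$\varepsilon\to0,\qquad\eta\to0,\qquad\log(1/\eta)+\log\big(1+n\bar\Psi(\mu)\big)=o(k).\tag{3}$$
This holds for every $\mu$ when $\eta=1/n$ and $\log n\ll k\ll n$. An *oracle* is any procedure that may depend on $(\psi,\mu,\varepsilon)$.

For consistency, knowledge of the null distribution is never needed.

**Theorem 4.** *Under (2) and (3), the following are equivalent.*

*(i) Some oracle has $\mathrm{FDR}+\mathrm{FNR}\to0$.*

*(ii) $\psi(\mu-M)/\varepsilon\to0$ for every fixed $M\ge0$.*

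*(iii) At every fixed level $\alpha$, the scan procedure has $\mathrm{FNR}\to0$.*

The exact FNR does depend on the tail. We say that $\psi$ is *long-tailed* if
$$\psi(x+1)/\psi(x)\to1\quad\text{as }x\to\infty.$$
Power laws are long-tailed, and $\psi(x)\propto\exp(-|x|^\gamma)$ is long-tailed exactly when $\gamma<1$.

Let $Q(w)=\max_s\{\Psi(s+w)-\Psi(s)\}$. The ratio $Q(w)/w$ decreases strictly and continuously from $\psi(0)$ to $0$. For $0<b<\psi(0)$, let $w_b$ be the positive solution of $Q(w)=bw$, and set $\Pi(b)=Q(w_b)$. With $\Pi(0)=1$ and $\Pi(b)=0$ for $b\ge\psi(0)$, the function $\Pi$ is continuous on $[0,\infty]$. Finally, put
$$a=\frac\alpha{1-\alpha},\qquad\lambda=\frac{(1-\varepsilon)\psi(\mu)}\varepsilon .$$

**Theorem 5.** *Consider the model (2) and fix $\alpha\in(0,1)$.*

*(a) Suppose that $\psi$ is long-tailed. Along every sequence satisfying (3), the scan procedure has*
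$$\mathrm{FNR}=1-\Pi(\lambda/a)+o(1),$$
*and every oracle of level $\alpha$ has $\mathrm{FNR}\ge1-\Pi(\lambda/a)-o(1)$. If moreover $\bar\Psi(\mu)/\varepsilon\to\infty$, which is the case when $\liminf\lambda>0$, then every threshold procedure has $\mathrm{FDR}+\mathrm{FNR}\ge1-o(1)$.*

*(b) Suppose that $\psi$ is not long-tailed. Then there is a sequence satisfying (3) along which some oracle of level $\alpha$ has $\limsup\mathrm{FNR}<1$, while every procedure that is distribution-free at level $\alpha$ makes no rejection with probability tending to one.*

## 4 Examples

### 4.1 Normal model

The normal density is not long-tailed. Here the cost of not knowing it is an additive constant in the effect size.

**Proposition 1.** *Let $\psi$ be standard normal and $\mu=\sqrt{2\log(1/\varepsilon)}+d$, with $d$ fixed, and assume (3). If $d>\sqrt{2\log(1/\alpha)}$, the scan procedure has $\limsup\mathrm{FNR}<1$. If $d<\sqrt{2\log(1/\alpha)}$, every procedure that is distribution-free at level $\alpha$ makes no rejection with probability tending to one.*

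By comparison, the threshold $\sqrt{2\log(1/\varepsilon)}$ has $\mathrm{FDR}\to0$ and $\mathrm{FNR}\to\bar\Psi(d)$ for every $d$. This is the sharp boundary of Abraham, Castillo, and Roquain (2024). For $\alpha=0.1$ and $d=2$, that threshold finds more than $97\%$ of the signals, and a distribution-free procedure finds none.

### 4.2 Cauchy and Student models

Let $\psi$ be the Student density with $\gamma>0$ degrees of freedom, so that $\gamma=1$ is the Cauchy model. Suppose that $\log n\ll k\ll n$. By Theorems 4 and 5, the scan procedure has $\mathrm{FNR}\to0$ as soon as $\mu\gg\varepsilon^{-1/(\gamma+1)}$, while all threshold procedures fail when $\mu\ll\varepsilon^{-1/\gamma}$. Arias-Castro and Ying (2019) found a similar gap for testing the global null with known $\psi$.

The next result gives the second-order cost of not knowing $\psi$. It also shows that a logarithmic number of signals is needed even when $\psi$ is known.

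**Proposition 2.** *In the Student model, suppose that $\varepsilon\to0$ and that $\lambda$ has a limit in $(0,\infty)$.*

*(a) We have*
$$\alpha_*(f)=\frac\lambda{\lambda+\psi(0)}\Big(1+(\gamma+2+o(1))\,\varepsilon^{1/(\gamma+2)}\Big).$$

*(b) Suppose that $k=o(\log n)$. Consider any procedure that has level $\alpha<1$ when all the statistics are null with density $\psi$. Then there is $\mu'\sim\mu$ such that, with effect size $\mu'$, it makes no rejection with probability tending to one.*

The factor $\lambda/(\lambda+\psi(0))$ is the posterior probability that a statistic equal to $\mu$ is null.

## 5 Discussion

A long-tailed null density is nearly constant over the range occupied by the signals, and well beyond it. A threshold therefore collects too many null statistics to the right of the signals. For the same reason, a control interval to their left measures the null density with vanishing relative bias.

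Our power results are asymptotic, and we have not studied the procedure numerically. The constants $c(r)$ come from a union bound and are conservative. By Theorem 1, they could be replaced by constants simulated from exponential variables. We have not determined the best attainable power in the Student model when $k$ is exactly of order $\log n$.

## 6 Proofs

### 6.1 Proof of Theorem 1

We begin with a correlation inequality. The inequality of Harris (1960) does not apply directly, because consecutive ratios are negatively dependent. We follow the scheme of its martingale proof, with information revealed by sampling from the Dirichlet vector.

**Lemma 1.** *Let $W\sim\mathrm{Dirichlet}(\nu_1,\dots,\nu_m)$ and $T_j=W_1+\dots+W_j$. Let $G$ be a bounded nondecreasing Borel function of $(W_j/W_{j+1})_{j<m}$, and let $H$ be a bounded nondecreasing Borel function of $(T_j)_{j<m}$. Then $\operatorname{Cov}(G,H)\ge0$.*

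*Proof.* Fix $j<m$. The variable $T_j$ is independent of the pair of vectors $(W_i/T_j)_{i\le j}$ and $(W_i/(1-T_j))_{i>j}$. Given these vectors, $W_j/W_{j+1}$ is increasing in $T_j$ and all the other ratios are fixed. Hence $\mathbb E[G\mid T_j]$ is nondecreasing, and
$$\operatorname{Cov}(G,T_j)\ge0.\tag{4}$$

Let $\xi$ be an index with $\mathbb P(\xi=i\mid W)=W_i$, and let $H_i=\mathbb E[H\mid\xi=i]$. Given $\xi=i$, the law of $W$ is Dirichlet with parameter $\nu+e_i$, where $e_i$ is the $i$th unit vector. This is the law of
$$\frac{\Gamma+Ee_i}{\Gamma_1+\dots+\Gamma_m+E},$$
where the $\Gamma_l\sim\mathrm{Gamma}(\nu_l)$ and the standard exponential $E$ are independent. Every partial sum of this vector is nonincreasing in $i$, so $H_1\ge\dots\ge H_m$. Summation by parts and (4) give
$$\operatorname{Cov}\big(\mathbb E[G\mid\xi],\mathbb E[H\mid\xi]\big)=\sum_{i\le m}H_i\operatorname{Cov}(G,W_i)=\sum_{j<m}(H_j-H_{j+1})\operatorname{Cov}(G,T_j)\ge0.\tag{5}$$

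Now let $\xi_1,\xi_2,\dots$ be iid copies of $\xi$ given $W$. Let $G^{(N)}$ and $H^{(N)}$ be the conditional expectations of $G$ and $H$ given $\xi_1,\dots,\xi_N$. The conditional law of $W$ is again Dirichlet, and (5) holds for every parameter. Therefore $\mathbb E[G^{(N)}H^{(N)}]$ is nondecreasing in $N$, starting from $\mathbb EG\,\mathbb EH$.

By the law of large numbers, $W$ is almost surely a function of $(\xi_N)_{N\ge1}$. Martingale convergence then gives $\mathbb E[G^{(N)}H^{(N)}]\to\mathbb E[GH]$. ∎

We now prove the theorem. Up to a constant, the conditional density of $(Y_1,\dots,Y_m)$ is obtained from the density in (M) by integrating the other coordinates over $(-\infty,0]$ and summing over the assignments of indices to $Y_1,\dots,Y_m$. It is thus the restriction to $\{y_1>\dots>y_m>0\}$ of a function $p$ that is nonincreasing in each coordinate on $(0,\infty)^m$.

Let $W_j=D_j/Y_1$, so that $Y_{j+1}=Y_1(1-T_j)$. The Jacobian of this change of variables depends only on $Y_1$. Hence, given $Y_1=y$, the vector $W$ has a density proportional to
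$$H=p\big(y,\,y(1-T_1),\dots,y(1-T_{m-1})\big)$$
with respect to the $\mathrm{Dirichlet}(1,\dots,1)$ law. Write $\mathbb E_\circ$ for expectation under that law.

The function $H$ is nondecreasing in each $T_j$, and $0<\mathbb E_\circ H<\infty$ for almost every value of $Y_1$. Applying Lemma 1 to $H\wedge L$ and letting $L\to\infty$, we get
$$\mathbb E[G\mid Y_1=y]=\frac{\mathbb E_\circ[GH]}{\mathbb E_\circ H}\ge\mathbb E_\circ G.$$
Under $\mathbb E_\circ$, the ratios $W_j/W_{j+1}$ have the joint law of the $E_j/E_{j+1}$, which proves the inequality. For a uniform sample $H$ is constant, which gives equality. ∎

### 6.2 Proof of Theorem 2

A *block* is a nonempty set of consecutive positive integers. For a block $A$, write $E(A)=\sum_{j\in A}E_j$, and define $D(A)$ likewise.

Let $\#A=l$. By Chernoff's bound, the probability that $E(A)\ge ly^2$ (for $y\ge1$), or that $E(A)\le ly^2$ (for $0<y\le1$), is at most
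$$\exp\{-l(y^2-1-2\log y)\}\le\exp\{-l(y-1)^2\}.$$
Thus $\mathbb P\big(|\sqrt{E(A)}-\sqrt l|>c\big)\le2e^{-c^2}$. There are $r$ blocks with maximum $r$, and $\sum_r2re^{-c(r)^2}=\eta$. So, with probability at least $1-\eta$,
$$\big|\sqrt{E(A)}-\sqrt{\#A}\big|\le c(\max A)\quad\text{for all blocks }A.\tag{6}$$

Let $\Omega$ be the event that, for all blocks $A,B\subset\{1,\dots,m\}$ with $\max A<\min B$,
$$\sqrt{\#A}\le c(\max B)+\big(c(\max B)+\sqrt{\#B}\big)\sqrt{D(A)/D(B)}.\tag{7}$$
Dividing $D(A)$ and $D(B)$ by $D_{\min B}$ shows that $D(A)/D(B)$ is a nondecreasing function of the ratios $D_j/D_{j+1}$. The same is then true of the indicator of $\Omega$. Since $c(\cdot)$ is increasing, (6) implies (7) with $E$ in place of $D$. Theorem 1 therefore gives $\mathbb P(\Omega)\ge1-\eta$. (For $m\le1$ the condition is vacuous.)

Suppose that $\Omega$ holds, and let $(I,J)$ be admissible. We may assume $V(I)\ge2$, since $\hat V\ge1$. Let $Y_i>\dots>Y_{i'}$ be the null statistics in $I$, and let $A=\{i,\dots,i'-1\}$. Then $\#A=V(I)-1$ and $D(A)\le|I|$.

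Let $B$ be the set of $j$ such that $(Y_{j+1},Y_j)$ meets $J=(u,v)$. Since $J\subset(0,Y_{i'})$, this is a block with $\min B\ge i'$. Moreover,
$$D(B)\ge|J|,\qquad\#B=V(J)+1\le R(J)+1,\qquad\max B\le\#\{l:X_l>u\}.$$
Substituting in (7) gives $V(I)\le\hat V(I,J)$. By (1), $\mathrm{FDP}\le\alpha$ on $\Omega$. ∎

### 6.3 Some preliminaries

Write $F(I)=\int_If$. To bound the FNR of the scan procedure, it is enough to exhibit one good deterministic pair.

**Lemma 2.** *Consider monotone mixtures with $k\to\infty$ and $\eta\to0$. Let $I=[s,t]$ and $J=(u,v)$ be deterministic, with $0\le u<v\le s<t$ and with lengths not depending on $n$. Suppose that*
$$\frac{F(I)}\varepsilon\to R_\infty,\qquad\frac{|I|}{|J|}\frac{F(J)}\varepsilon\to V_\infty,\qquad V_\infty<\alpha R_\infty<\infty,$$
*and that $\log(1/\eta)+\log\big(1+nF((u,\infty))\big)=o(k)$. Then the scan procedure has $\limsup\mathrm{FNR}\le1-(R_\infty-V_\infty)$.*

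*Proof.* By Markov's inequality, $\#\{i:X_i>u\}\le k\big(1+nF((u,\infty))\big)$ with probability tending to one. Hence $c^2=o_P(k)$. By Chebyshev's inequality, it follows that $R(I)/k\to R_\infty$, $\hat V(I,J)/k\to V_\infty$ and $n_1/k\to1$ in probability.

Thus, with probability tending to one, $(I,J)$ qualifies in (1) and the envelope of Theorem 2 holds. In that case
$$S(\hat I)\ge R(\hat I)-\hat V(\hat I,\hat J)\ge R(I)-\hat V(I,J).$$
Divide by $n_1$ and use bounded convergence. ∎

In the location model (2), define
$$h(z)=(1-\varepsilon)\psi(\mu+z)/\varepsilon.$$
Then $h(0)=\lambda$, the function $h$ is nonincreasing on $[-\mu,\infty)$, and $f(\mu+z)=\varepsilon\{h(z)+\psi(z)\}$. For $0<M<\mu$,
$$nF((\mu-M,\infty))\le k+n\bar\Psi(\mu)+kMh(-M).\tag{8}$$
So (3) implies the logarithmic condition of Lemma 2 with $u=\mu-M$ whenever $M$ is fixed and $h(-M)=O(1)$.

**Lemma 3.** *Assume (2) and (3). If $h$ converges locally uniformly to a constant $\lambda_\infty<\infty$, then the scan procedure has $\limsup\mathrm{FNR}\le1-\Pi(\lambda_\infty/a)$.*

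*Proof.* We have $\psi(\mu)\to0$, so $\mu\to\infty$. We may assume that $b=\lambda_\infty/a<\psi(0)$. Take $0<w<w_b$, with $w_0=\infty$. Then $\lambda_\infty w<aQ(w)$, or equivalently
$$\lambda_\infty w<\alpha\{\lambda_\infty w+Q(w)\}.$$
Let $I$ be the translate by $\mu$ of an interval attaining $Q(w)$. Let $J=(\mu-M-1,\mu-M)$, with $M$ large and fixed. In the notation of Lemma 2,
$$R_\infty=\lambda_\infty w+Q(w),\qquad V_\infty\le\lambda_\infty w+w\psi(-M).$$
For $M$ large we have $V_\infty<\alpha R_\infty$, and therefore $\limsup\mathrm{FNR}\le1-Q(w)+w\psi(-M)$. Let $M\to\infty$ and then $w\uparrow w_b$. ∎

**Lemma 4.** *Assume (2) and (3). Suppose that an oracle has level $\alpha\in[0,1)$, and fix $a'>\alpha/(1-\alpha)$. Then there are Borel functions $\varphi_n:\mathbb R\to[0,1]$ such that*
$$\int\varphi_nh\le a'\int\varphi_n\psi,\qquad\mathrm{FNR}=1-\int\varphi_n\psi+o(1).$$

*Proof.* Condition on the statistics and on any auxiliary randomization. Hypothesis $i$ is then null with probability $h/(h+\psi)$, evaluated at $X_i-\mu$. Let $\bar\ell$ be the average of these probabilities over the rejected hypotheses, with $\bar\ell=0$ if there are none. This is the conditional expectation of the FDP. By Jensen's inequality,
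$$\mathbb E(\bar\ell-\alpha)_+\le\mathbb E(\mathrm{FDP}-\alpha)_+\to0.$$
So the event $\mathcal E=\{\bar\ell\le a'/(1+a')\}$ has probability tending to one. By its definition, $\mathbb E[V\mathbf 1_{\mathcal E}]\le a'\,\mathbb E[S\mathbf 1_{\mathcal E}]$.

Set
$$\varphi_n(z)=\frac1n\sum_i\mathbb P(i\text{ is rejected and }\mathcal E\text{ holds}\mid X_i=\mu+z).$$
Then $\mathbb E[V\mathbf 1_{\mathcal E}]=k\int\varphi_nh$ and $\mathbb E[S\mathbf 1_{\mathcal E}]=k\int\varphi_n\psi$, which gives the first claim. The second follows because $S\le n_1$, $\mathbb P(\mathcal E)\to1$ and $\mathbb E|n_1/k-1|\to0$. ∎

**Lemma 5.** *In the model (2),*
$$\alpha_*(f)\ge\inf_{-\mu<y\le0}\frac{h(y)+\psi(y)}{h(y)+\psi(0)}.$$

*Proof.* Let $-\mu<y\le z$. If $y\ge0$, then $f(\mu+y)\ge f(\mu+z)$, while the right-hand side is at most one. If $y<0$, use $h(z)+\psi(z)\le h(y)+\psi(0)$. ∎

### 6.4 Proof of Theorem 3

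(a) Let $f_*(x)=\inf_{0<y\le x}f(y)$ for $x>0$, and $f_*(x)=f(x)$ for $x\le0$. On $(0,\infty)$ this is the largest monotone component of Arias-Castro and Jiang (2021). The decomposition $f=f_*+(f-f_*)$ defines a second monotone mixture, with null part $f_*$, under which the statistics have the same law.

In the second mixture, given the statistics, each hypothesis is null with probability $f_*(X_i)/f(X_i)\ge\alpha_*(f)$. By Jensen's inequality,
$$(\alpha_*(f)-\alpha)\,\mathbb P(R\ge1)\le\mathbb E(\mathrm{FDP}-\alpha)_+,$$
and the right-hand side tends to zero for a distribution-free procedure. The probability $\mathbb P(R\ge1)$ is the same under both mixtures.

(b) There are $0<y<x$ with $f(y)<\alpha f(x)$, and in particular $\varepsilon>0$. By continuity, short intervals $J\ni y$ and $I\ni x$ satisfy $|I|F(J)/|J|<\alpha F(I)$. Apply Lemma 2. ∎

### 6.5 Proof of Theorem 4

Assume (i), and fix $a'>0$. Lemma 4 with $\alpha=0$ gives $\int\varphi_nh\le a'$ and $\int\varphi_n\psi\to1$. As $\psi$ is positive and continuous, $\int_K(1-\varphi_n)\to0$ for every bounded interval $K$.

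If $\mu$ were bounded along a subsequence, $h$ would tend to infinity uniformly on $[0,1]$ along it, contradicting $\int\varphi_nh\le a'$. So $\mu\to\infty$. Taking $K=[-M-1,-M]$ and using the monotonicity of $h$, we get $\limsup h(-M)\le a'$. Since $a'$ is arbitrary, (ii) follows.

Under (ii), $\mu\to\infty$ and $h\to0$ locally uniformly, so Lemma 3 gives (iii).

Under (iii), a diagonal argument provides levels $\alpha_n\to0$ at which the scan procedure still has $\mathrm{FNR}\to0$. Its FDR is at most $\alpha_n+\eta\to0$, which gives (i). ∎

### 6.6 Proof of Theorem 5

(a) By passing to subsequences, we may assume that $\lambda\to\lambda_\infty\in[0,\infty]$ and that $\mu$ either is bounded or tends to infinity. In both cases $h\to\lambda_\infty$ locally uniformly. In the first case this is because $\varepsilon\to0$, so that $\lambda_\infty=\infty$. In the second it is because $\psi$ is long-tailed and eventually monotone.

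Consider an oracle of level $\alpha$. Fix $a'>a$ and take $\varphi_n$ from Lemma 4. Let $\varphi$ be any weak-$*$ subsequential limit of $\varphi_n$ in $L^\infty$, so that $\int\varphi_n\psi\to\int\varphi\psi$ along the subsequence. If $\lambda_\infty=\infty$, then $\varphi=0$ almost everywhere. If $0<\lambda_\infty<\infty$, we pass to the limit on bounded intervals and find that $w=\int\varphi$ satisfies
$$\lambda_\infty w\le a'\int\varphi\psi\le a'Q(w).$$
The last step is the Neyman–Pearson lemma, since the superlevel sets of $\psi$ are intervals. By the definition of $\Pi$, in both cases
$$\int\varphi\psi\le\Pi(\lambda_\infty/a'),$$
and this is trivial when $\lambda_\infty=0$. Letting $a'\downarrow a$ gives $\liminf\mathrm{FNR}\ge1-\Pi(\lambda_\infty/a)$.

This bound also applies to the scan procedure. The matching upper bound is Lemma 3 when $\lambda_\infty<\infty$, and it is trivial otherwise.

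Next, suppose that $\bar\Psi(\mu)/\varepsilon\to\infty$. This holds when $\lambda_\infty>0$, because $\bar\Psi(\mu)/\varepsilon\ge\int_0^Mh$ for every $M$. Fix $M>0$. The ratio $\bar\Psi(x+M)/\bar\Psi(x)$ is positive and continuous, and it tends to one as $x\to\infty$. Hence $\bar\Psi(\mu+M)/\varepsilon\to\infty$, and
$$V([\mu+M,\infty))/n_1\to\infty,\qquad S([\mu+M,\infty))/n_1\to\bar\Psi(M)$$
in probability. A threshold $\tau\le\mu+M$ therefore has $\mathrm{FDP}\ge1-o_P(1)$, and a threshold $\tau>\mu+M$ has $\mathrm{FNP}\ge\Psi(M)-o_P(1)$, uniformly in $\tau$. Thus $\liminf(\mathrm{FDR}+\mathrm{FNR})\ge\Psi(M)$. Let $M\to\infty$.

(b) There are $\kappa<1$ and $x_j\to\infty$ such that $\psi(x_j)\le\kappa\psi(x_j-1)$. At $\lambda=a\psi(0)$ we have $\lambda/(\lambda+\psi(0))=\alpha$. We can therefore fix $0<\lambda<a\psi(0)$ such that
$$\min\Big\{\frac\lambda{\lambda+\kappa\psi(0)},\ \frac{\lambda+\psi(-1)}{\lambda+\psi(0)}\Big\}>\alpha.\tag{9}$$
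Take $\mu=x_j$ and choose $\varepsilon$ so that $h(0)=\lambda$. Let $j\to\infty$ slowly enough that $k\ge\sqrt n$ for large $n$. Then (3) holds with $\eta=1/n$.

For $-\mu<y\le-1$ we have $h(y)\ge\lambda/\kappa$. For $-1\le y\le0$ we have $h(y)\ge\lambda$ and $\psi(y)\ge\psi(-1)$. The ratio in Lemma 5 is nondecreasing in both $h(y)$ and $\psi(y)$. So $\alpha_*(f)$ is at least the minimum in (9), and Theorem 3(a) applies.

On the other hand, fix $z>0$ with $\lambda<a\psi(z)$. The oracle that rejects the statistics in $[\mu,\mu+z]$ has
$$V/k\le\lambda z+o_P(1),\qquad S/k=\int_0^z\psi+o_P(1)\ge z\psi(z)+o_P(1).$$
It has level $\alpha$, and its limiting FNR is less than one. ∎

### 6.7 Proof of Proposition 1

Here
$$h(z)=\frac{1-\varepsilon}{\sqrt{2\pi}}\exp\Big\{-(z+d)\sqrt{2\log(1/\varepsilon)}-\frac{(z+d)^2}2\Big\},$$
which tends to infinity for $z<-d$ and to zero for $z>-d$. Put $d_\alpha=\sqrt{2\log(1/\alpha)}$, so that $\psi(d_\alpha)=\alpha\psi(0)$.

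Suppose that $d<d_\alpha$, and pick $d'\in(d\vee0,d_\alpha)$. The ratio in Lemma 5 tends to one uniformly over $-\mu<y\le-d'$. For $-d'\le y\le0$ it is at least $\psi(d')/\psi(0)>\alpha$. Theorem 3(a) applies.

Suppose that $d>d_\alpha$. Pick $d_\alpha<d'<d''<d$ and $0<\zeta<d'$ with $\psi(d')<\alpha\psi(\zeta)$. Take $I=[\mu-\zeta,\mu+\zeta]$ and $J=(\mu-d'',\mu-d')$. Then $R_\infty\ge2\zeta\psi(\zeta)$ and $V_\infty\le2\zeta\psi(d')$. Lemma 2 applies, by (8). ∎

### 6.8 Proof of Proposition 2

The assumption on $\lambda$ gives $\mu\asymp\varepsilon^{-1/(\gamma+1)}$.

(a) Let $\delta=\varepsilon^{1/(\gamma+2)}$, so that $\delta\to0$ and $\delta\mu\to\infty$. Uniformly for $s$ in compact subsets of $(0,\infty)$,
$$\frac{h(-s\delta\mu)}\lambda-1\sim(\gamma+1)s\delta,\qquad\frac{\psi(-s\delta\mu)}\lambda\sim\varepsilon(s\delta)^{-\gamma-1}=\delta s^{-\gamma-1}.$$
For $0\le s<1/\delta$ both left-hand sides are nonnegative, the first increasing and the second decreasing in $s$. The minimization of their sum may therefore be restricted to a compact set. The minimum of $(\gamma+1)s+s^{-\gamma-1}$ is $\gamma+2$, so
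$$\inf_{-\mu<y\le0}\{h(y)+\psi(y)\}=\lambda\{1+(\gamma+2+o(1))\delta\}.\tag{10}$$
Dividing by $h(0)+\psi(0)=\lambda+\psi(0)$ gives the upper bound on $\alpha_*(f)$. This bound stays away from one.

For the lower bound, consider $-\mu<y\le z$ such that $f(\mu+y)/f(\mu+z)$ is at most that upper bound. Since $f$ decreases on $[\mu,\infty)$, we have $y<0$, and we may assume $z\le0$. The ratio is at least
$$\frac{h(z)}{h(z)+\psi(z)}\ge\frac\lambda{\lambda+\psi(z)},$$
which forces $z=O(1)$. Hence $h(z)+\psi(z)\le\lambda+\psi(0)+O(1/\mu)$. Since $1/\mu=o(\delta)$, the lower bound follows from (10).

(b) Let $L=\lfloor\mu^{1/3}\rfloor$ and $\mu_l=\mu+lL$ for $l=1,\dots,L$, so that $\mu_l\sim\mu$ uniformly in $l$. Let $\Lambda_l$ be the likelihood ratio of the model with effect size $\mu_l$ to the global null. Under the global null,
$$\mathbb E[\Lambda_l\Lambda_j]=\{1+\varepsilon^2(B_{lj}-1)\}^n\le e^{k\varepsilon B_{lj}},\qquad B_{lj}=\int\frac{\psi(x-\mu_l)\psi(x-\mu_j)}{\psi(x)}\,dx.$$
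Let $C$ denote constants not depending on $n$. Since $\psi(x)\asymp(1+|x|)^{-\gamma-1}$, we have
$$\frac1{\psi(x)}\le C\Big(\mu^{\gamma+1}+\frac1{\psi(x-\mu_l)}\Big).$$
Also, $\int\psi(x-\mu_l)\psi(x-\mu_j)\,dx\le2\psi\big((\mu_l-\mu_j)/2\big)$. It follows that $\varepsilon B_{ll}\le C$, and that $\varepsilon B_{lj}\le C(L^{-\gamma-1}+\varepsilon)$ for $l\ne j$.

The average $\bar\Lambda=L^{-1}\sum_l\Lambda_l$ has mean one, and
$$\mathbb E\bar\Lambda^2\le e^{Ck}/L+\exp\{Ck(L^{-\gamma-1}+\varepsilon)\}\to1,$$
because $k=o(\log n)$ and $L$ exceeds a positive power of $n$. So the average of the $L$ models approaches the global null in total variation.

Under the global null, $\mathrm{FDP}=\mathbf 1\{R\ge1\}$, so $\mathbb P(R\ge1)\to0$. The same then holds on average over the $L$ models, and hence for some choice $\mu'=\mu_l$. ∎

## References

Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics 52*(4).

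Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. *Electronic Journal of Statistics 11*(1), 1983–2001.

Arias-Castro, E. and H. Jiang (2021). Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.

Arias-Castro, E. and A. Ying (2019). Detection of sparse mixtures: Higher criticism and scan statistic. *Electronic Journal of Statistics 13*, 208–230.

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics 43*(5), 2055–2085.

Barber, R. F. and R. J. Samworth (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B 57*(1), 289–300.

Chen, S., A. Ying, and E. Arias-Castro (2018). A scan procedure for multiple testing. arXiv:1808.00631.

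Chi, Z. (2007). On the performance of FDR control: Constraints and a partial solution. *The Annals of Statistics 35*(4), 1409–1431.

Dümbgen, L. and G. Walther (2008). Multiscale inference about a density. *The Annals of Statistics 36*(4), 1758–1785.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: The choice of a null hypothesis. *Journal of the American Statistical Association 99*(465), 96–104.

Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *The Annals of Statistics 32*(3), 1035–1061.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society 56*, 13–20.

Kochar, S. C. and S. N. U. A. Kirmani (1995). Some results on normalized spacings from restricted families of distributions. *Journal of Statistical Planning and Inference 46*(1), 47–57.

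Nie, Y. and Y. Wu (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *The Annals of Statistics 50*(2), 1095–1123.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B 64*(3), 479–498.

Zhao, Z. (2022). Where to find needles in a haystack? *TEST 31*. arXiv:1910.02597.
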